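# Eigenvalues of the discrete time risk sensitive Bellman equation under minorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set of constants for which the risk sensitive Bellman equation has a solution, with no restriction on growth, is studied for Markov processes with a positive continuous transition density. For the multiplicative Poisson equation, under minorization and a regeneration condition, the sets which occur are shown to be exactly the analytic (Suslin) sets with a least element. Each of them occurs for an arbitrarily small smooth perturbation of an i.i.d. Gaussian sequence. The construction also covers a class of controlled scalar Gaussian models. In that class, if the cost minimized over actions has no limit at $+\infty$, the risk factors for which the constant is unique can be made to form any coanalytic set. For additive Gaussian noise and an invertible linear part, the constants form a closed half-line.

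**Key words:** risk sensitive control, multiplicative Poisson equation, Bellman equation, splitting, positive eigenfunctions, analytic sets

**AMS subject classification:** primary: 93E20; secondary: 60J05, 28A05

## 1 Introduction

Let $(x_n)$ be a controlled Markov process on a Polish space $E$. When an action $a$ from a compact metric space $U$ is used in state $x$, the next state has law $P^a(x,\cdot)$. An admissible control chooses $a_n$ as a Borel function of $x_0,\dots,x_n$. Given a bounded continuous cost $c$ on $E\times U$ and a risk factor $\gamma>0$, one minimizes

$$J^\gamma_x((a_n))=\limsup_{t\to\infty}\frac1t\ln E_x^{(a_n)}\exp\Big\{\sum_{i=0}^{t-1}\gamma c(x_i,a_i)\Big\}. \tag{1}$$

The corresponding Bellman equation is

$$e^{w(x)}=\inf_{a\in U}\Big[e^{\gamma c(x,a)-\lambda}\int_E e^{w(y)}P^a(x,dy)\Big]. \tag{2}$$

When $U$ is a single point, (2) is the multiplicative Poisson equation (MPE). We use two basic assumptions.

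**(A1)** There are $\beta\in(0,1)$, a compact set $C$ and a probability measure $\nu$ on $C$ such that $P^a(x,\cdot)\ge\beta\nu$ for $x\in C$, $a\in U$.

**(A2)** $P^a(x,dy)=p(x,a,y)\mu(dy)$, where $\mu$ is a probability measure and $p$ is positive and continuous.

Let $\Sigma^\gamma$ be the set of $\lambda$ for which some Borel $w:E\to\mathbb R$ satisfies (2) for $\mu$-almost every $x$. We call its elements *eigenvalues*. Let $\Sigma^\gamma_{\rm cont}\subset\Sigma^\gamma$ be the set of $\lambda$ for which some continuous $w$ satisfies (2) for every $x$.

Di Masi and Stettner [5] solve the MPE by splitting the process, and solve (2) by uniformly ergodic approximation. Their solutions may be unbounded, and their Lemma 4 states, with no growth condition, that the MPE has only one eigenvalue. This statement needs an additional hypothesis (see Remark 1). We ask what replaces it: *which sets occur as $\Sigma^\gamma$, and how can they depend on $\gamma$?*

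Work in discrete time has mostly concerned bounded solutions [10], or uniqueness of $w$ at the principal eigenvalue [3], [4]; see the survey [2]. For a class of diffusions, Kaise and Sheu [6] proved that the eigenvalues form a closed half-line. For infinite irreducible nonnegative matrices with finitely many nonzero entries in each row, a half-line theorem goes back to Pruitt [11]. The closest result known to us is that of Thomsen [12, Theorems 1.1 and 1.2]. He constructs graphs with vertices of infinite out-degree for which the eigenvalues with positive eigenvectors, above the principal one, form a prescribed countable union of intervals.

We show that for the MPE, under (A1), (A2) and the regeneration condition (A3) below, the possible sets $\Sigma^\gamma$ are exactly the analytic sets with a least element (Corollary 1). Recall that a nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$, and that complements of analytic sets are called *coanalytic*. Every Borel set is analytic, and some analytic sets are not Borel [8]. Thus the eigenvalues may form a two-point set, a Cantor set or a non-Borel set.

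All these sets appear within the Gaussian example of [5], with smooth coefficients arbitrarily close to those of an i.i.d. sequence. This follows from our main result, Theorem 2, which treats a class of controlled scalar Gaussian models for all risk factors at once. In Section 6 we show that a continuous solution of (2) may select an almost worst control. We also prove a half-line theorem for additive Gaussian noise with an invertible linear part.

## 2 Restrictions on the set of eigenvalues

Assume (A2). Throughout, "a.e." refers to $\mu$, $\|\cdot\|$ is the supremum norm, $\mu(h)=\int h\,d\mu$, and $\underline c(x)=\min_{a}c(x,a)$. For Borel $h:E\to[0,\infty]$ put

$$P^ah(x)=\int_E h(y)P^a(x,dy),\qquad T_\gamma h(x)=\inf_{a\in U}e^{\gamma c(x,a)}P^ah(x).$$

Equation (2) reads $T_\gamma h=e^\lambda h$ with $h=e^w$. The operator $T_\gamma$ is monotone and positively homogeneous, and $T_\gamma h$ depends only on the a.e. class of $h$.

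**Lemma 1** *(i) The infimum in $T_\gamma h(x)$ is attained at $a=u(x)$ for a Borel function $u$. If $\mu(h)>0$, then $T_\gamma h>0$ everywhere.*

*(ii) If $\gamma_n\to\gamma$, $y_n\to x$ and $h_n\to h$ a.e., then $\liminf T_{\gamma_n}h_n(y_n)\ge T_\gamma h(x)$. In particular $h_n\uparrow h$ implies $T_\gamma h_n\uparrow T_\gamma h$.*

*(iii) The map $(x,a)\mapsto P^a(x,\cdot)$ is continuous in total variation.*

**Proof.** By Fatou's lemma, $e^{\gamma c(x,a)}P^ah(x)$ is lower semicontinuous in $(\gamma,x,a,h)$ along sequences in which $h$ converges a.e. Since $U$ is compact, (ii) follows. The selection theorem for lower semicontinuous functions [1, Proposition 7.33] and the positivity of $p$ give (i). Scheffé's lemma gives (iii). □

Under (A1) the process can be split as in [9] and [5, Section 2]. At every visit to $C$ a coin with success probability $\beta$ is tossed. On success the split process is said to be in $C_1$, and the next state has law $\nu$. On failure the next state has law $(P^a(x,\cdot)-\beta\nu)/(1-\beta)$. Let $\tau_{C_1}$ be the first positive time spent in $C_1$.

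For Borel $u:E\to U$ and $\lambda\in\mathbb R$ put

$$Q(x,dy)=e^{\gamma c(x,u(x))-\lambda}\big(P^{u(x)}(x,dy)-\beta 1_C(x)\nu(dy)\big),\qquad \sigma(x)=\beta 1_C(x)e^{\gamma c(x,u(x))-\lambda}.$$

For the split process started in $C_1$ and controlled by $u$ we then have

$$F^u(\lambda):=\hat E^u\exp\Big\{\sum_{i=1}^{\tau_{C_1}}\big(\gamma c(x_i,u(x_i))-\lambda\big)\Big\}=\sum_{n\ge0}\nu(Q^n\sigma).$$

This function is strictly decreasing where it is finite. The next condition follows from assumption (A3) of [5] by Lemma 3 of that paper.

**(A3)** For every Borel $u$ the equation $F^u(\lambda)=1$ has a root $\lambda^\gamma(u)$.

**Theorem 1** *Under (A2) the set $\{(\gamma,\lambda):\gamma>0,\ \lambda\in\Sigma^\gamma\}$ is analytic. The same holds for $\Sigma^\gamma_{\rm cont}$ if $E$ is locally compact.*

*Under (A1)–(A3) every $\lambda\in\Sigma^\gamma$ satisfies $\lambda\ge\inf_u\lambda^\gamma(u)$. If moreover $U$ is a single point, then $\lambda^\gamma(u)$ is the least element of $\Sigma^\gamma$.*

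**Proof.** Let $L^0$ be the Polish space of a.e. classes of real Borel functions, with convergence in measure. A triple $(\gamma,\lambda,w)$ solves (2) a.e. if and only if

$$\int_A\arctan(T_\gamma e^w)\,d\mu=\int_A\arctan(e^{\lambda+w})\,d\mu$$

for all $A$ in a countable algebra generating the Borel sets. The right side is continuous on $(0,\infty)\times\mathbb R\times L^0$. The left side is lower semicontinuous, by Lemma 1 and Fatou's lemma applied along a.e. convergent subsequences. Hence the solutions form a Borel set, and its projection is analytic.

If $E$ is locally compact, then $C(E)$ with locally uniform convergence is Polish, and $E$ is a union of compact sets $E_j$, $j\ge1$. The function $\Delta=T_\gamma e^w(x)-e^{\lambda+w(x)}$ is jointly lower semicontinuous. Hence so are $\sup_{x\in E}\Delta$ and $\inf_{x\in E_j}\Delta$. The conditions $\sup_E\Delta\le0$ and $\inf_{E_j}\Delta\ge0$ for all $j$ therefore define a Borel set, and we project again.

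Now assume (A1)–(A3) and let $(\lambda,w)$ solve (2) a.e. The function $h=e^{-\lambda}T_\gamma e^w$ is positive, finite a.e., and satisfies $T_\gamma h=e^\lambda h$ everywhere. Since $\nu\ll\mu$, it is finite at some point of $C$, and (A1) gives $0<\nu(h)<\infty$. For a minimizing selector $u$ we have $h=Qh+\nu(h)\sigma$. Iterating and integrating, we get

$$\nu(h)\big(1-F^u(\lambda)\big)=\lim_{n\to\infty}\nu(Q^nh)\ge0. \tag{3}$$

Thus $\lambda\ge\lambda^\gamma(u)$.

Finally let $U$ be a single point and $\lambda=\lambda^\gamma(u)$. Then $h=\sum_{n\ge0}Q^n\sigma$ satisfies $\nu(h)=1$ and $h=Qh+\nu(h)\sigma=e^{-\lambda}T_\gamma h$. It is finite at some point and is not zero a.e. As $p>0$, it is finite a.e. and positive everywhere. Hence $\lambda\in\Sigma^\gamma$. □

**Remark 1** The computation leading to (3) is standard in the theory of nonnegative kernels [9]. It shows that an eigenvalue of the MPE equals $\lambda^\gamma(u)$ exactly when the limit in (3) vanishes. The uniqueness argument in [5, Lemma 4] iterates the equation up to $\tau_{C_1}$ and omits this limit. The existence part of that lemma is not affected.

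## 3 Reduction of the Bellman equation to a linear equation

We now split the kernel in a second way, separating a part which is not dominated by $\mu$. In addition to (A2), assume the following.

**(B1)** There are $\beta>0$ and a probability measure $\nu$ with $P^a(x,\cdot)\ge\beta\nu$ for all $x\in E$, $a\in U$. Moreover $P^a(x,\cdot)=\mu$ for all $a$ and all $x$ in a Borel set $E_0$ with $\mu(E_0)>0$.

**(B2)** There are a Borel set $W$, a constant $L$ and a Borel function $k\ge0$ vanishing outside $W\times W$ such that:

- $p(x,a,y)\le L$ for $x\notin W$;
- $p(x,a,y)$ does not depend on $a$ for $x\in W$;
- $0\le p(x,a,y)-k(x,y)\le L$ for $x,y\in W$.

**(B3)** The kernel $K(x,dy)=k(x,y)\mu(dy)$ satisfies $K^n1\le 1/n!$ for all $n$.

Consider the linear problem

$$H=e^{\gamma\underline c-\lambda}KH,\qquad H\ge0,\qquad 0<\mu(H)<\infty. \tag{4}$$

**Proposition 1** *Assume (A2) and (B1)–(B3). Suppose that $T_\gamma h_0=e^{\lambda_0}h_0$ for a bounded Borel function $h_0$ with $\inf h_0>0$.*

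*(i) For every $x$, $\lambda_0$ is the minimum of (1) over all admissible controls. Also $\lambda_0=\min\Sigma^\gamma$.*

*(ii) If $\lambda\in\Sigma^\gamma$ and $\lambda>\lambda_0$, then some $H$ satisfies (4) a.e.*

*(iii) If $\lambda>\lambda_0$ and a finite Borel function $H$ satisfies (4) everywhere, then $T_\gamma h=e^\lambda h$ everywhere for a positive function $h$ such that $h-H$ is bounded.*

**Proof.** (i) Successive conditioning gives

$$E_x^{(a_n)}\Big\{e^{\sum_{i<t}\gamma c(x_i,a_i)}h_0(x_t)\Big\}\ge e^{t\lambda_0}h_0(x),$$

with equality for a minimizing selector of $h_0$. Since $\ln h_0$ is bounded, $\lambda_0$ is the optimal value.

Let $h=e^w$ solve (2) a.e. By (B1), $h\ge\delta h_0$ a.e. for some $\delta>0$. Applying $T_\gamma^n$ gives $e^{n\lambda}h\ge\delta e^{n\lambda_0}h_0$ a.e., so $\lambda\ge\lambda_0$. The reverse comparison shows that $\lambda=\lambda_0$ if $h$ is essentially bounded.

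(ii) Write $\tilde K=e^{\gamma\underline c-\lambda}K$ and $r=e^{\gamma\|c\|-\lambda}$. Let $h=e^w$ solve (2) a.e. The equation on $E_0$ shows that $\mu(h)<\infty$. Almost everywhere outside $W$ we have $h\le M_1:=rL\mu(h)$. On $W$, (B2) then gives

$$0\le P^ah-Kh\le M_1+L\mu(h).$$

Since $T_\gamma h=e^{\gamma\underline c}P^ah$ on $W$, there is a constant $M_2$ such that

$$\tilde Kh\le h\le\tilde Kh+M_2\quad\text{a.e. on }E.$$

Thus $\tilde K^nh$ decreases a.e. to an integrable function $H$. By dominated convergence $\tilde KH=H$ a.e. By (B3),

$$h\le H+M_2\sum_{n\ge0}\tilde K^n1\le H+M_2e^r\quad\text{a.e.}$$

As $\lambda>\lambda_0$, the function $h$ is not essentially bounded. Hence $\mu(H)>0$.

(iii) The function $H$ vanishes outside $W$, and $T_\gamma H\ge e^\lambda H$. We claim that for $M>0$

$$T_\gamma(H+Mh_0)\le e^\lambda H+e^{\gamma\|c\|}L\mu(H)+Me^{\lambda_0}h_0.$$

For $x\in W$ this follows from (B2) on choosing an action which minimizes $c(x,\cdot)$. For $x\notin W$ we choose an action which attains $T_\gamma h_0(x)$ and use $p\le L$.

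Since $\lambda>\lambda_0$ and $\inf h_0>0$, the right side is at most $e^\lambda(H+Mh_0)$ for large $M$. The functions $(e^{-\lambda}T_\gamma)^nH$ therefore increase to a limit $h$ with $H\le h\le H+Mh_0$. By Lemma 1, $T_\gamma h=e^\lambda h$ and $h>0$. □

## 4 A weighted graph associated with an analytic set

In Thomsen's graphs [12], each of countably many routes to infinity contributes an interval of eigenvalues. We borrow the idea of assigning eigenvalues to routes. Our routes are indexed by $\mathbb N^{\mathbb N}$, and each contributes a single point of the plane. The outcome is analogous to Kaufman's theorem that bounded analytic sets are point spectra of operators on separable Banach spaces [7], which we do not use.

Let $S\subset\mathbb R^2$ be a nonempty analytic set, and let $\psi:\mathbb N^{\mathbb N}\to S$ be continuous and onto. For a nonempty finite sequence $s$ of natural numbers, $|s|$ is its length, $sj$ is its extension by $j$, and $[s]$ is the set of infinite sequences beginning with $s$. The first $n$ terms of $\xi$ are denoted by $\xi|n$. Choose $\psi_s\in\psi([s])$ and put $d_s=\min\{1,\operatorname{diam}\psi([s])\}$. By continuity,

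$$d_{\xi|n}\to0,\qquad\psi_{\xi|n}\to\psi(\xi)\qquad\text{for every }\xi\in\mathbb N^{\mathbb N}. \tag{5}$$

Let $\Gamma_n$ be the ordered set of the $4n+1$ lattice points on the broken line

$$(-n,-n),\quad(0,-n),\quad(0,n),\quad(n,n).$$

The vertex set $V$ consists of the pairs $v=(s,z)$ with $z\in\Gamma_{|s|}$. The vertices with a given $s$, $|s|=n$, form the *block* of $s$. Its last vertex is $\bar s=(s,(n,n))$. The arrows are of two kinds:

(i) each vertex of a block, except the last, points to the next vertex of that block;

(ii) $\bar s$ points to $(sj,(n,n+1))$ for every $j\in\mathbb N$.

The arrows leaving a vertex $v$ either all increase $z$ by $(1,0)$, or all increase it by $(0,1)$. Put $i(v)=1$ in the first case and $i(v)=2$ in the second.

At most two arrows enter any vertex. List the sequences $s$ so that each comes after its proper initial segments, and list each block in its own order. This gives an enumeration $v_1,v_2,\dots$ of $V$ in which every arrow increases the index.

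Define the weights

$$\omega_{(s,z)}=\exp\big\{-\langle z,\psi_s\rangle-2|s|d_s-\sqrt{|s|}\big\},\qquad q_{vv'}=\omega_v/\omega_{v'}\quad\text{for }v\to v'.$$

**Lemma 2** *Let $\kappa\ge1$, and let $\eta_{vv'}>0$ be numbers whose product along every finite directed path lies in $[\kappa^{-1},\kappa]$. For $t=(t_1,t_2)\in\mathbb R^2$ the system*

$$g_v=e^{-t_{i(v)}}\sum_{v':\,v\to v'}\eta_{vv'}\,q_{vv'}\,g_{v'},\qquad v\in V, \tag{6}$$

*has a nonnegative solution with $0<\sum_vg_v<\infty$ if and only if $t\in S$. In that case there is such a solution for which every vertex has at most one successor $v'$ with $g_{v'}>0$.*

**Proof.** For $v=(s,z)$ put $\rho_v=\omega_ve^{\langle z,t\rangle}$. For $\xi\in\mathbb N^{\mathbb N}$ put

$$\Theta(\xi)=\sum_{n\ge1}\sum_{z\in\Gamma_n}\rho_{(\xi|n,z)}.$$

We first show that

$$\Theta(\xi)<\infty\iff\psi(\xi)=t. \tag{7}$$

Suppose that $\psi(\xi)=t$. By (5), $|t-\psi_{\xi|n}|\le d_{\xi|n}$ for large $n$. Since $|z|\le2n$ on $\Gamma_n$, the inner sum is then at most $(4n+1)e^{-\sqrt n}$, which is summable.

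Suppose that $\psi(\xi)\ne t$. One of the vectors $\zeta=\pm(0,1),\pm(1,1)$ satisfies $\langle\zeta,t-\psi(\xi)\rangle>0$. We have $n\zeta\in\Gamma_n$, and by (5)

$$\frac1n\ln\rho_{(\xi|n,\,n\zeta)}\to\langle\zeta,t-\psi(\xi)\rangle>0.$$

This proves (7).

The substitution $g_v=\rho_vf_v$ turns (6) into

$$f_v=\sum_{v':\,v\to v'}\eta_{vv'}f_{v'}. \tag{8}$$

Let $\Pi_s$ be the product of the numbers $\eta$ along the unique path from $\overline{s|1}$ to $\bar s$, an empty product being $1$. Within a block, (8) determines each $f_v$ from $f_{\bar s}$. The remaining equations say that the numbers $\pi(s)=\Pi_sf_{\bar s}$ satisfy $\pi(s)=\sum_j\pi(sj)$.

Apply Kolmogorov's extension theorem on each set $[s]$ with $|s|=1$. It shows that the finite nonnegative solutions of (8) correspond to the Borel measures $\pi$ on $\mathbb N^{\mathbb N}$ which are finite on all the sets $[s]$. For $v$ in the block of $s$ we have $\kappa^{-2}\pi([s])\le f_v\le\kappa^2\pi([s])$. Therefore

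$$\kappa^{-2}\int\Theta\,d\pi\le\sum_vg_v\le\kappa^2\int\Theta\,d\pi.$$

If $g$ is nonzero and summable, then $\Theta$ is finite somewhere, and $t\in S$ by (7). Conversely, if $t=\psi(\xi)$, take $\pi=\delta_\xi$. The resulting $g$ is summable, and it is positive exactly on the blocks of the sequences $\xi|n$. This also gives the last assertion. □

## 5 Bellman equations with prescribed eigenvalues

In this section $E=\mathbb R$, $\mu$ is the standard normal law, and

$$x_{n+1}=b(x_n,a_n)+D(x_n,a_n)\varepsilon_n, \tag{9}$$

where the $\varepsilon_n$ are independent with law $\mu$. This is example (66) of [5] in dimension one, with $A=-1$. We assume:

**(G1)** $b$ and $D$ are bounded and continuous, and $\inf D>0$.

Then (A2) holds with

$$p(x,a,y)=\frac1{D(x,a)}\exp\Big\{\frac{y^2}2-\frac{(y-b(x,a))^2}{2D(x,a)^2}\Big\}. \tag{10}$$

For $y$ in a compact interval $C$ of positive length, this density is bounded away from zero uniformly in $x$ and $a$. Thus (A1) holds with $\nu=\mu(\cdot\mid C)$, and its inequality is valid for all $x\in\mathbb R$. From any state, the split process is in $C_1$ two steps later with probability at least $\beta^2$. Hence

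$$\hat P\{\tau_{C_1}>2n\}\le(1-\beta^2)^n. \tag{11}$$

**Lemma 3** *Assume (G1), and let $b=0$, $D=1$ on $E_0\times U$, where $\mu(E_0)>0$. Then for every $\gamma>0$ there are $\lambda_0$ and a bounded continuous function $h_0$ such that $\inf h_0>0$ and $T_\gamma h_0=e^{\lambda_0}h_0$.*

**Proof.** By (G1) and Scheffé's lemma, the densities $p(x,a,\cdot)$ form a relatively compact, hence uniformly integrable, subset of $L^1(\mu)$. For every $\delta>0$ there is therefore $N_\delta\ge1$ such that

$$\sup_a\|P^ah\|\le N_\delta\,\mu(|h|)+\delta\|h\| \tag{12}$$

for all bounded Borel $h$. Moreover $\mu(T_\gamma h)\ge e^{-\gamma\|c\|}\mu(E_0)\mu(h)$ for $h\ge0$.

Put $\alpha=e^{2\gamma\|c\|}/\mu(E_0)$, $\delta=1/(2\alpha)$ and $M=2\alpha N_\delta$. Consider the set

$$\mathcal H=\{h\in C(\mathbb R):0\le h\le M,\ \mu(h)=1\}.$$

It is nonempty, convex and closed under locally uniform convergence. The map $\Phi h=T_\gamma h/\mu(T_\gamma h)$ satisfies $\|\Phi h\|\le\alpha(N_\delta+\delta M)=M$ on $\mathcal H$. By Lemma 1(iii), its image is equicontinuous on compact sets. Thus $\Phi$ maps $\mathcal H$ into a compact subset of $\mathcal H$. It is continuous by (12), applied with arbitrarily small $\delta$.

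The Schauder–Tychonoff theorem gives a fixed point $h_0$. It is positive by Lemma 1(i), and is then bounded away from zero by the minorization. □

The next lemma is the source of the examples. A very small change of the mean and variance can multiply the transition density by a prescribed large factor near one remote point. The density stays bounded on a given initial interval and far beyond that point. We write $\mathcal S$ for the Schwartz space of real functions on $\mathbb R$.

**Lemma 4** *Let $\theta\ge0$ be a smooth function with compact support, and let $r>0$. For $Y>0$ put*

$$D_Y=(1+2\theta/Y^2)^{-1/2},\qquad b_Y=2\theta D_Y^2/Y.$$

*Let $\ell_Y(x,\cdot)$ be the density of $N(b_Y(x),D_Y(x)^2)$ with respect to $\mu$. Then $b_Y$ and $D_Y-1$ vanish where $\theta$ does, and tend to $0$ in $\mathcal S$ as $Y\to\infty$. For all sufficiently large $Y$ and all $x$,*

$$\ell_Y(x,y)\le2\qquad\text{for }y\in[0,r]\cup[2Y,\infty), \tag{13}$$

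$$0\le\ell_Y(x,y)-(e^{\theta(x)}-2)^+\le3\qquad\text{for }y\in[Y,Y+1]. \tag{14}$$

**Proof.** The statements about $b_Y$ and $D_Y$ follow directly from their definitions. By (10),

$$\ell_Y(x,y)=\frac{e^{-b_Y(x)^2/(2D_Y(x)^2)}}{D_Y(x)}\;\exp\Big\{\theta(x)\frac yY\Big(2-\frac yY\Big)\Big\}.$$

The first factor tends to $1$ uniformly in $x$. The second is at most $1$ for $y\ge2Y$, and tends to $1$ uniformly for $y\in[0,r]$. This gives (13).

For $y\in[Y,Y+1]$ the exponent in the second factor differs from $\theta(x)$ by at most $\|\theta\|/Y^2$. Hence $|\ell_Y-e^\theta|\le1$ there for large $Y$. We obtain (14) by considering separately the cases $e^{\theta(x)}\ge2$ and $e^{\theta(x)}<2$. □

We shall perturb a model whose coefficients $b_0,D_0$ satisfy (G1) and the following condition.

**(G2)** There are $L_0>0$ and $R\ge1$ such that $b_0^2\le L_0(1-D_0^2)$ everywhere, and $b_0(x,a)=0$, $D_0(x,a)=1$ for $x\ge R$.

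The i.i.d. model $b_0=0$, $D_0=1$ is of this type. Also, any continuous controlled coefficients with $0<D_0<1$, given for $x$ in a compact interval, have an extension of this type. Maximizing (10) over $y$ shows that under (G2) the density is at most $e^{L_0/2}/\inf D_0$.

Put

$$c_1=\liminf_{x\to+\infty}\underline c(x),\qquad c_2=\limsup_{x\to+\infty}\underline c(x).$$

**Theorem 2** *Let $b_0,D_0$ satisfy (G1) and (G2), and let $c$ be bounded and continuous. Let $S\subset\mathbb R^2$ be analytic, and let $\mathcal O$ be a neighbourhood of $0$ in $\mathcal S$. Then there are $b_1,D_1\in\mathcal O$, vanishing on $(-\infty,R+1]$, such that the model (9) with*

$$b(x,a)=b_0(x,a)+b_1(x),\qquad D(x,a)=D_0(x,a)+D_1(x)$$

*satisfies (G1) and has the following property. For every $\gamma>0$, its optimal value $\lambda^\gamma$ in (1) does not depend on the initial state, and*

$$\Sigma^\gamma=\Sigma^\gamma_{\rm cont}=\{\lambda^\gamma\}\cup\{\lambda>\lambda^\gamma:(\lambda-\gamma c_1,\lambda-\gamma c_2)\in S\}. \tag{15}$$

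**Proof.** If $S$ is empty, take $b_1=D_1=0$ and apply Lemma 3 and Proposition 1 with $W=\emptyset$, $k=0$. Otherwise we use the graph of Section 4 and proceed in four steps.

*Step 1. Construction.* Let $|f|_{\mathcal S}$ be the distance from $f$ to $0$ in a complete translation invariant metric defining the topology of $\mathcal S$. Choose $\delta>0$ so that $|f|_{\mathcal S}\le\delta$ implies $f\in\mathcal O$ and $\|f\|\le1/2$.

By induction on $m$ we choose a number $Y_m$, an interval $I_{v_m}\subset[Y_m,Y_m+1]$, and a smooth function $\theta_{v_mv'}\ge0$ for each arrow leaving $v_m$. We write

$$k_{vv'}=(e^{\theta_{vv'}}-2)^+.$$

Put $Y_0=R$. At stage $m$ the functions $\theta_{vv_m}$ are already defined for the at most two arrows entering $v_m$. Choose $Y_m\ge2Y_{m-1}$ such that

$$|\underline c(Y_m)-c_{i(v_m)}|<2^{-m}.$$

There are arbitrarily large numbers with this property. We may therefore require in addition that, for each arrow $v\to v_m$:

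(a) inequalities (13) and (14) hold with $\theta=\theta_{vv_m}$, $Y=Y_m$ and $r=Y_{m-1}+1$;

(b) the corresponding functions $b_{vv_m}:=b_Y$ and $D_{vv_m}:=D_Y$ satisfy $|b_{vv_m}|_{\mathcal S}\le\delta2^{-m-1}$ and $|D_{vv_m}-1|_{\mathcal S}\le\delta2^{-m-1}$;

(c) $\|k_{vv_m}\|\,\mu([Y_m,\infty))\le1/m$.

Next choose a closed interval $I_{v_m}\subset[Y_m,Y_m+1]$ of positive length on which

$$|\underline c-c_{i(v_m)}|\le2^{-m}. \tag{16}$$

Inside it choose disjoint nonempty open intervals $J_{v_mv'}$, one for each of the at most countably many arrows $v_m\to v'$. Finally choose a smooth $\theta_{v_mv'}\ge0$ with compact support in $J_{v_mv'}$ such that

$$\mu(k_{v_mv'})=q_{v_mv'}. \tag{17}$$

A suitable multiple of any nonzero bump function satisfies (17), by the intermediate value theorem. This completes stage $m$.

Since $Y_1\ge2R\ge2$, the intervals $I_v$ are disjoint and lie in $[R+1,\infty)$. A bounded set meets only finitely many of them. Put

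$$b_1=\sum_{v\to v'}b_{vv'},\qquad D_1=\sum_{v\to v'}(D_{vv'}-1).$$

By (b), both series converge in $\mathcal S$, their sums lie in $\mathcal O$, and (G1) holds. Terms belonging to different arrows have disjoint supports. None of these choices depends on $\gamma$.

*Step 2. The assumptions of Proposition 1.* Condition (B1) holds with $E_0=[R,R+1)$. Define

$$W=\bigcup_vI_v,\qquad k(x,y)=\sum_{v\to v'}k_{vv'}(x)1_{I_{v'}}(y).$$

For $x\notin W$ the density is that of the unperturbed model, so it is uniformly bounded. For $x\in W$ it does not depend on $a$. If $x\in W$ lies in none of the intervals $J_{vv'}$, then $p(x,a,\cdot)=1$ and $k(x,\cdot)=0$.

Let $x\in J_{vv_m}$. Then $p(x,a,\cdot)$ is the density of Lemma 4 for that arrow. We have

$$W\setminus I_{v_m}\subset[0,Y_{m-1}+1]\cup[2Y_m,\infty).$$

Using (13) on this set and (14) on $I_{v_m}$, we obtain $0\le p(x,a,y)-k(x,y)\le3$ for all $y\in W$. Thus (B2) holds.

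For $x\in I_{v_j}$, the measure $K(x,\cdot)$ is zero or is concentrated on a single interval $I_{v_m}$ with $m>j$. By (c), its mass is then at most $1/m$. The $n$-th of a sequence of such moves ends in an interval of index greater than $n$. Hence $K^n1\le1/n!$, which is (B3).

Fix $\gamma>0$. By Lemma 3 and Proposition 1(i), the optimal value $\lambda^\gamma$ is independent of the initial state, belongs to $\Sigma^\gamma_{\rm cont}$, and equals $\min\Sigma^\gamma$. From now on let $\lambda>\lambda^\gamma$ and $t=(\lambda-\gamma c_1,\lambda-\gamma c_2)$.

*Step 3. If $\lambda\in\Sigma^\gamma$, then $t\in S$.* Put

$$\eta_{vv'}=\frac1{q_{vv'}}\int e^{\gamma(\underline c-c_{i(v)})}k_{vv'}\,d\mu.$$

By (16) and (17), $|\ln\eta_{v_mv'}|\le\gamma2^{-m}$. A directed path visits each vertex at most once, so Lemma 2 applies with $\kappa=e^\gamma$.

Proposition 1(ii) gives a function $H$ satisfying (4) a.e. With $g_v=\int_{I_v}H\,d\mu$, the equation in (4) reads

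$$H(x)=e^{\gamma\underline c(x)-\lambda}\sum_{v\to v'}k_{vv'}(x)\,g_{v'}. \tag{18}$$

Integration over $I_v$ gives (6). Also $\sum_vg_v=\mu(H)\in(0,\infty)$. Hence $t\in S$ by Lemma 2.

*Step 4. If $t\in S$, then $\lambda\in\Sigma^\gamma_{\rm cont}$.* Take the solution $g$ described in the last assertion of Lemma 2, and define $H$ by (18). At each point the sum has at most one nonzero term, so $H$ is finite. By (6), $\int_{I_v}H\,d\mu=g_v$. Hence (4) holds everywhere. Proposition 1(iii) gives a positive $h$ with $T_\gamma h=e^\lambda h$ and $h-H$ bounded. It remains to show that $h$ is continuous.

By Lemma 1(iii), $P^a(h-H)(x)$ is continuous in $(x,a)$. To treat $P^aH(x)$, let $x$ range over a bounded set. This set meets finitely many intervals $I_v$. Each of the corresponding vertices has at most one successor $v'$ with $g_{v'}>0$. By (6) and (18), $H$ vanishes on $I_{v'}$ whenever $g_{v'}=0$.

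It follows that $k(x,y)$ is bounded for these $x$ and for $y$ with $H(y)>0$. By (B2), so is $p(x,a,y)$. As $\mu(H)<\infty$, dominated convergence shows that $P^aH(x)$ is continuous in $(x,a)$. Since $U$ is compact, $h=e^{-\lambda}T_\gamma h$ is continuous. □

**Corollary 1** *Let $\gamma>0$ and $\Lambda\subset\mathbb R$. The following are equivalent.*

*(i) $\Lambda=\Sigma^\gamma$ for the MPE of some uncontrolled process and bounded continuous cost satisfying (A1)–(A3).*

*(ii) $\Lambda$ is analytic and has a least element.*

*(iii) For every neighbourhood $\mathcal O$ of $0$ in $\mathcal S$, there is an uncontrolled model (9) satisfying (G1), with $b,\,D-1\in\mathcal O$ and a constant cost, for which $\Sigma^\gamma=\Sigma^\gamma_{\rm cont}=\Lambda$.*

**Proof.** Theorem 1 shows that (i) implies (ii).

Given (ii), put $\lambda_0=\min\Lambda$. Apply Theorem 2 with $b_0=0$, $D_0=1$, $c=\lambda_0/\gamma$ and $S=\{(r,r):r+\lambda_0\in\Lambda\}$. Since $\lambda^\gamma=\lambda_0$, we get (iii).

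A model as in (iii) satisfies (A1) and (A2). By (11), $\tau_{C_1}$ is a.s. finite, so $F^u(\gamma c)=1$ and (A3) holds. Thus (iii) implies (i). □

**Corollary 2** *In the setting of Theorem 2, suppose that $\underline c$ has no limit at $+\infty$.*

*(i) For every analytic set $S'\subset(0,\infty)\times\mathbb R$, the perturbation can be chosen so that, for all $\gamma>0$,*

$$\Sigma^\gamma=\Sigma^\gamma_{\rm cont}=\{\lambda^\gamma\}\cup\{\lambda>\lambda^\gamma:(\gamma,\lambda)\in S'\}.$$

*(ii) For every coanalytic set $Z\subset(0,\infty)$, it can be chosen so that (2) has exactly one eigenvalue if and only if $\gamma\in Z$.*

**Proof.** Since $c_1<c_2$, the linear map $(\gamma,\lambda)\mapsto(\lambda-\gamma c_1,\lambda-\gamma c_2)$ is a bijection. For (i), take $S$ to be the image of $S'$. For (ii), take $S'=\{(\gamma,\gamma\|c\|+1):\gamma>0,\ \gamma\notin Z\}$ and use $\lambda^\gamma\le\gamma\|c\|$. □

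**Remark 2** The class of sets in (ii) cannot be enlarged. By Theorem 1, under (A2) the risk factors with at least two eigenvalues always form an analytic set.

Part (ii) also rules out a Lyapunov type characterization of uniqueness. Consider any condition of the form "there is a test function $f$ with $(\gamma,f)\in\mathcal B$", where $f$ ranges over a Polish space and $\mathcal B$ is Borel. Such a condition holds on an analytic set of risk factors. If $Z$ is coanalytic and not Borel, then it is not analytic, by Suslin's theorem [8]. For the corresponding model, no condition of this form is equivalent to uniqueness of the eigenvalue.

## 6 Additive noise, comments on the assumptions and examples

Our construction uses a state dependent noise coefficient and a bounded conditional mean. For additive noise and an invertible linear part there is instead a discrete time counterpart of the theorem of Kaise and Sheu. As in [6] and [11], solutions are obtained as limits of functions which solve the equation on expanding bounded sets.

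**Proposition 2** *Let $x_{n+1}=Bx_n+b(x_n,a_n)+\varepsilon_n$ in $\mathbb R^d$, where $B$ is invertible, $b$ is bounded and continuous, and the $\varepsilon_n$ are i.i.d. with the standard normal law $\mu$. Then for every bounded continuous $c$ and every $\gamma>0$ there is $\lambda_*\in\mathbb R$ such that $\Sigma^\gamma=\Sigma^\gamma_{\rm cont}=[\lambda_*,\infty)$.*

**Proof.** Here $p(x,a,y)=\exp\{\langle m,y\rangle-|m|^2/2\}$, where $m=Bx+b(x,a)$.

Call $h\ge0$ a $\lambda$-supersolution if it is finite a.e., $\mu(h)>0$, and $T_\gamma h\le e^\lambda h$ a.e. Such a function is positive a.e. It is also locally integrable, since $T_\gamma h$ is finite somewhere. We normalize it by $\int_Oh\,d\mu=1$, where $O$ is the unit ball centred at $0$.

Let $\lambda_*$ be the infimum of the numbers $\lambda$ which admit a supersolution. Constant functions show that $\lambda_*\le\gamma\|c\|$. For normalized $h$ we have $T_\gamma h\ge\delta$ on $O$, with $\delta>0$ independent of $h$. Thus $e^{\lambda_*}\ge\delta\mu(O)$, and $\lambda_*$ is finite. Clearly $\Sigma^\gamma\subset[\lambda_*,\infty)$.

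We claim that, for all $M$ and $\bar\lambda$,

$$\sup_h\int e^{M|y|}h(y)\,\mu(dy)<\infty, \tag{19}$$

where $h$ ranges over the normalized $\bar\lambda$-supersolutions. Suppose that their integrals over some unit ball $O'$ are bounded. For each $h$ there is a point $x\in O'$ with $T_\gamma h(x)\le e^{\bar\lambda}\mu(O')^{-1}\int_{O'}h\,d\mu$. Hence, for a minimizing action $a$,

$$\int e^{\langle Bx+b(x,a),y\rangle}h(y)\,\mu(dy) \tag{20}$$

is bounded by a constant independent of $h$.

Taking $O'=O$, we see that the integrals of $h$ over any fixed unit ball are bounded. We may therefore use (20) for the unit balls centred at $\pm NB^{-1}\mathbf e_i$, where the $\mathbf e_i$ are the coordinate vectors. The resulting $2d$ vectors $Bx+b(x,a)$ lie within a distance $r$ of the vectors $\pm N\mathbf e_i$, with $r$ depending only on $B$ and $b$. For every $y$, one of them has inner product with $y$ at least $(N/\sqrt d-r)|y|$. Taking $N$ large proves (19).

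Fix $\lambda\ge\lambda_*$ and put $\lambda_n=\lambda+2/n$. Let $f_n$ be a $(\lambda+1/n)$-supersolution. Starting from $0$, iterate the map

$$h\mapsto e^{-\lambda_n}T_\gamma h+1_{\{|x|>n\}}f_n.$$

The iterates increase and are bounded a.e. by $(1-e^{-1/n})^{-1}f_n$. By Lemma 1, their limit is a fixed point. After normalization it is a $\lambda_n$-supersolution $h_n$ with $T_\gamma h_n(x)=e^{\lambda_n}h_n(x)$ for all $|x|\le n$.

By (19), the functions $m\mapsto\int e^{\langle m,y\rangle}h_n(y)\mu(dy)$ and their gradients are locally bounded, uniformly in $n$. Hence the functions $T_\gamma h_n$ are locally uniformly bounded and equicontinuous. A subsequence of $(h_n)$ therefore converges locally uniformly to a continuous $h$ with $\int_Oh\,d\mu=1$.

By (19) again, along this subsequence $P^ah_n(x)\to P^ah(x)$ for each $x$, uniformly in $a$. Thus $T_\gamma h=e^\lambda h$ everywhere, and $h>0$ by Lemma 1. □

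**Remark 3** Fast regeneration does not prevent the behaviour described in Theorem 2. Take $b_0=0$, $D_0=1$, and choose first $C$ large and then $\mathcal O$ small. The constant $\beta$ in (11) is then as close to $1$ as we wish. Consequently the exponential moment conditions (D1), (D2) and (D4) of [5] can be made to hold for all $\gamma$ in any prescribed bounded interval.

**Example 1** A continuous solution of (2) may select an almost worst control. Fix $\gamma>0$, and let

$$U=\{0,1\},\qquad c(x,a)=a,\qquad b_0=0,\qquad D_0(x,a)=1-a\chi(x)/2.$$

Here $\chi:\mathbb R\to[0,1]$ is continuous, equals $1$ on $(-\infty,R-1]$, and equals $0$ on $[R,\infty)$. Apply the construction of Theorem 2 with $S=\{(\gamma+1,\gamma+1)\}$. Every control has cost in $[0,\gamma]$, the constant action $0$ has cost $0$, and $\Sigma^\gamma_{\rm cont}=\{0,\gamma+1\}$.

Let $h=e^w$ be a continuous solution with $\lambda=\gamma+1$. Using the action $0$, we see that $h\le e^{-\gamma-1}\mu(h)$ outside $W$. For $x\le R-1$ we have $p(x,1,y)=2e^{-3y^2/2}$. Since $W\subset[R,\infty)$, for large $R$ and these $x$ we get

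$$e^\gamma P^1h(x)\le\big(e^{-1}+2e^{\gamma-3R^2/2}\big)\mu(h)<\mu(h)=P^0h(x).$$

Every minimizing selector $u$ therefore equals $1$ on $(-\infty,R-1]$. Considering only the paths which stay in this half-line from time $1$ on, we obtain

$$J^\gamma_x((u(x_n)))\ge\gamma+\ln\mu\big((-\infty,2R-2]\big).$$

The right side tends to the largest possible cost $\gamma$ as $R\to\infty$. This does not contradict Theorem 1 of [5], which concerns the particular solution constructed there.

**Example 2** The same graph gives countable state examples, for comparison with [11] and [12]. Let $E=\{v_0\}\cup V$ with the discrete topology, and let $c=0$. Choose successively $0<\mu(v_m)\le2^{-m-1}$ so small that

$$K(v,v_m):=q_{vv_m}\,\mu(v_m)/\mu(v)\le2^{-m}\qquad\text{whenever }v\to v_m.$$

Set all other entries of $K$ equal to zero, and give the remaining mass of $\mu$ to $v_0$. Then $K1(v_j)\le2^{-j}$, and

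$$P(x,\cdot)=K(x,\cdot)+(1-K1(x))\,\mu$$

is a stochastic matrix with $P(x,\cdot)\ge\mu/2$.

Conditions (B1)–(B3) hold with $E_0=\{v_0\}$ and $W=V$, and we may take $h_0=1$. For $g_v=\mu(v)H(v)$, equation (4) becomes (6) with $\eta=1$ and $t=(\lambda,\lambda)$. By Proposition 1 and Lemma 2, every analytic subset of $[1,\infty)$ containing $1$ is therefore the set of eigenvalues with positive eigenvectors of such a matrix.
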